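# Elementary Convergence Proofs for Markovian Kaczmarz Algorithms for PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the randomized PageRank algorithms of You, Tempo and Qiu, in which a Markov chain selects the page to be updated. Their main theorem asserts exponential convergence, almost surely and in $L^p$, when the chain is irreducible and the network size is known. We prove it in a few lines, for every $p\ge1$ and every initial distribution, without mixing estimates or ergodic theory. The same observation gives almost sure convergence with unknown network size, provided the transition matrix is doubly stochastic. In that setting the published $L^p$ claim is false, and we determine exactly when it holds for all $p$ and all initial distributions. We also treat jointly strongly connected temporal networks whose averaged hyperlink matrix converges, with corresponding restrictions when the size is unknown.

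**Index Terms**—PageRank, distributed computation, Kaczmarz algorithm, Markovian randomization, convergence properties.

## I. Introduction

PageRank measures the importance of a webpage through the solution of a large sparse linear system. Each equation involves only one page and its neighbors, so methods that process one equation at a time are well suited to distributed computation. You, Tempo and Qiu [1] proposed such a method, a Kaczmarz iteration in which a random surfer chooses the equation. Their main result [1, Theorem 1] is its exponential convergence when the network size is known. Two companion theorems, built on the same key lemma, address unknown network size and time-varying links.

For independent choices, exponential convergence follows from a one-step computation of Strohmer and Vershynin [2]; see [3] for a PageRank version. That computation does not apply when the surfer can move only to neighboring pages. The proof in [1] therefore uses $\phi$-mixing, two stability theorems of Guo [4], a cited lemma on matrix products, and the ergodic theorem. Later work on dependent sampling includes [5], which proves convergence without a rate by means of invariant random measures, and [6], which obtains exponential rates for related solvers from time windows on which a whole matrix product contracts.

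We argue with a single vector. An update either leaves the error unchanged or strictly shortens it. A nonzero error violates some equation, and the surfer can reach that equation within $N$ steps, where $N$ is the number of pages. Hence the expected length of the error drops over $N$ steps, and compactness of the unit sphere makes the relative drop uniform.

The paper makes three contributions. First, it proves [1, Theorem 1] at full strength by this argument. Second, for unknown size and a doubly stochastic transition matrix, it reduces almost sure convergence to the convergence of the visit frequencies, and it extends the method to temporal networks. Third, it shows that the companion theorems of [1] cannot be proved as printed. Double stochasticity, which [1] takes to be automatic, is a necessary hypothesis for static graphs of unknown size. Even when it holds, the mean square error can diverge.

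Section II recalls the algorithms. Section III proves the main theorem and treats unknown size. Section IV deals with temporal networks, Section V gives counterexamples, and Section VI concludes.

**Notation:** We write $\|\cdot\|_p$ for the $\ell^p$ norm, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a random vector, $\|v\|_{L^p}=(\mathbb E\|v\|_p^p)^{1/p}$. The $i$-th row of a matrix $H$ is $H_i$, and $\mathbf 1$ is the all-ones vector.

## II. Distributed Computation of PageRank

### A. The PageRank Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $N\ge2$ pages. As in [1], there are no self-loops and every out-degree $D_j$ is positive. The hyperlink matrix $W$ has entries $w_{ij}=1/D_j$ if $(j,i)\in\mathcal E$, and $0$ otherwise. Given $m\in(0,1)$, the PageRank is the probability vector $x$ satisfying

$$Hx=\frac mN\mathbf 1,\qquad H:=I-(1-m)W.$$

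Since $W$ is column stochastic and the entries of $H$ lie in $[-1,1]$,

$$\|Hv\|_1\ge m\|v\|_1\ \text{ for all }v,\qquad \|H_i\|^2\le N. \tag{1}$$

In particular, $H$ is invertible.

### B. Incremental Algorithms

Let $s(k)$ be the page visited at time $k$, and let $x(0)=0$. With known network size, the algorithm of [1] is

$$x(k+1)=x(k)+\frac1N H_{s(k)}^T\Big(\frac mN-H_{s(k)}x(k)\Big). \tag{2}$$

With unknown size, let $f_i(k)$ be the fraction of $s(0),\dots,s(k)$ equal to $i$. The number $1/N$ is then replaced by $\alpha(k):=f_{s(k)}(k)$:

$$x(k+1)=x(k)+\alpha(k)H_{s(k)}^T\big(m\alpha(k)-H_{s(k)}x(k)\big). \tag{3}$$

The local implementation in [1] is this recursion restricted to the coordinates that it changes.

## III. Randomization and Convergence for Static Graphs

### A. Randomization of $s(k)$

**Definition 1** (Transition Probability Matrix [1]). The process $s(k)$ is a Markov chain with an arbitrary initial distribution and transition matrix

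$$P=(1-\omega)P^W+\frac\omega N\mathbf 1\mathbf 1^T,\qquad \omega\in[0,1].$$

Here $P^W_{ij}=1/(1+\max\{D_i,D_j\})$ for $(i,j)\in\mathcal E$, the other off-diagonal entries vanish, and the diagonal makes each row sum to one.

**Assumption 1** (Strong Connectivity). If $\omega=0$, then $\mathcal G$ is strongly connected.

Note that $P_{ij}\ge1/N$ whenever $i=j$ or $(i,j)\in\mathcal E$. Assumption 1 thus makes $P$ irreducible, which is the only property of $P$ used in the main theorem.

### B. Convergence with Known Network Size

**Theorem 1** (Convergence with Known Network Size). *Under Assumption 1, algorithm (2) has the following properties.*

*(a) There are a constant $\rho_1\in(0,1)$ and an almost surely finite time $k_0$ such that $\|x(k)-x\|\le\rho_1^k$ for all $k>k_0$.*

*(b) For every $p\in[1,\infty)$, there are constants $M_2>0$ and $\rho_2\in(0,1)$ such that $\|x(k)-x\|_{L^p}\le M_2\rho_2^k$ for all $k\ge0$.*

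**Remark 1** (Strength of the Statement). This is [1, Theorem 1], with $M_1=1$ and without the restriction $p\le2$. The time $k_0$ depends on the sample path, as it does in the proof in [1], and this is unavoidable. With positive probability the surfer stays at its first page $i$ until time $k$. Then $x(k)$ is a nonnegative multiple of $H_i^T$, so $x_j(k)\le0$ for $j\ne i$, whereas $x_j\ge m/N$.

Call a stepsize $a$ *admissible* if $|aN-1|\le1/2$. For such $a$, call $T=I-aH_i^TH_i$ a *step at page $i$*. Theorem 1 needs only $a=1/N$. Expanding the square and using (1) gives

$$\|Tv\|^2=\|v\|^2-a\big(2-a\|H_i\|^2\big)(H_iv)^2\le\|v\|^2-\frac{(H_iv)^2}{2N}. \tag{4}$$

In particular, no step lengthens a vector.

**Lemma 1** (One Page Suffices). *For every unit vector $v$, there are a page $i$ and a number $c<1$ such that $\|\Phi v\|\le c$ for every finite product $\Phi$ of steps that includes a step at $i$.*

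*Proof:* The set $J=\{j:H_jv\ne0\}$ is nonempty because $H$ is invertible. Take any $i\in J$. Steps at pages outside $J$ fix $v$, so the first step at a page in $J$ acts on $v$ itself. By (4), it lowers the squared length by at least $\min_{j\in J}(H_jv)^2/(2N)$, and later steps cannot raise it. ∎

*Proof of Theorem 1:* The error $e(k)=x(k)-x$ satisfies

$$e(k+1)=T(k)e(k),\qquad T(k):=I-\tfrac1NH_{s(k)}^TH_{s(k)},$$

so $\|e(k)\|\le\|x\|\le1$. For a page $j$ and a unit vector $v$, put

$$g_j(v)=\mathbb E_j\|T(N-1)\cdots T(0)v\|,$$

where $\mathbb E_j$ refers to the chain started at $j$. By irreducibility, the page supplied by Lemma 1 occurs among $s(0),\dots,s(N-1)$ with positive probability. Hence $g_j(v)<1$. The finitely many functions $g_j$ are continuous on the unit sphere, so they have a common upper bound $\gamma\in(0,1)$.

Conditioning on $s(0),\dots,s(k)$ now gives $\mathbb E\|e(k+N)\|\le\gamma\,\mathbb E\|e(k)\|$. Therefore

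$$\mathbb E\|e(k)\|^p\le\mathbb E\|e(k)\|\le\gamma^{\lfloor k/N\rfloor}\qquad(p\ge1).$$

Since $\|\cdot\|_p\le\sqrt N\|\cdot\|$, this proves (b). For $\gamma^{1/N}<\rho_1<1$, the series $\sum_k\rho_1^{-k}\|e(k)\|$ has finite expectation. Its terms thus tend to zero almost surely, which proves (a). ∎

This completes the proof of the main theorem. The remaining proofs concern its two companions.

### C. Convergence with Unknown Network Size

We use the law of large numbers for a finite irreducible chain [7, Theorem 1.10.2]: from any initial distribution, $f(k)$ converges almost surely to the unique stationary distribution $\pi$, whose entries are positive. We have $\pi=\mathbf 1/N$ exactly when $P$ is doubly stochastic. This holds, for instance, if $\omega=1$ or if all links are reciprocal.

**Theorem 2** (Convergence with Unknown Network Size). *Let Assumption 1 hold and let $P$ be doubly stochastic. Then algorithm (3) has the following properties.*

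*(a) $x(k)\to x$ on every path along which $f(k)\to\mathbf 1/N$, and hence almost surely.*

*(b) $\|x(k)-x\|_{L^p}\to0$ for all $p\in[1,\infty)$ and all initial distributions if and only if $\max_i\|H_i\|^2\le2$.*

**Remark 2** (Differences from [1]). Part (a) is [1, Theorem 2(a)], with the double stochasticity used in its proof made explicit. In [1, Theorem 2(b)], $L^p$ convergence is claimed without any condition on the rows. Section V shows that neither restriction can be dropped. If each page merely reports its value clipped to $[0,1]$, then (a) and bounded convergence give $L^p$ convergence of the reported values without the row condition.

The *round* starting at time $t$ is the shortest interval $[t,t+\ell(t))$ of times during which every page is visited.

*Proof of Theorem 2:* (a) Consider the function $v\mapsto\sup_\Phi\|\Phi v\|$, where $\Phi$ ranges over all finite products of steps that involve every page. It is $1$-Lipschitz, and by Lemma 1 it is less than one at each unit vector. Hence all these products have norm at most some $\theta<1$.

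We compare $x(k)$ with the moving target $z(k)=mH^{-1}f(k)$, which tends to $x$. Since $H_{s(k)}z(k)=m\alpha(k)$, the difference $d(k)=x(k)-z(k)$ satisfies

$$d(k+1)=T(k)d(k)+z(k)-z(k+1), \tag{5}$$

where now $T(k)=I-\alpha(k)H_{s(k)}^TH_{s(k)}$. By (1),

$$\|z(k+1)-z(k)\|\le\|f(k+1)-f(k)\|_1\le\frac2{k+2}. \tag{6}$$

Each page receives $(1/N+o(1))t$ visits before time $t$. For any $\epsilon>0$, it is therefore visited in $[t,(1+\epsilon)t)$ once $t$ is large. Thus $\ell(t)=o(t)$.

Choose $t_0\ge1$ from which on $\alpha(k)$ is admissible, and put $t_{n+1}=t_n+\ell(t_n)$. With $\delta_n=2\ell(t_n)/t_n$, (5) and (6) give

$$\|d(t_{n+1})\|\le\theta\|d(t_n)\|+\delta_n,\qquad \max_{t_n\le k\le t_{n+1}}\|d(k)\|\le\|d(t_n)\|+\delta_n. \tag{7}$$

Since $\theta<1$ and $\delta_n\to0$, it follows that $d(k)\to0$.

(b) Sufficiency is proved together with Theorem 3(b) below. For necessity, suppose that $\lambda:=\|H_i\|^2-1>1$ and $\mathbb P\{s(0)=i\}>0$. While the surfer has never left $i$, the stepsize is one, and each update multiplies $H_ix(k)-m$ by $-\lambda$. Hence

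$$\mathbb E|H_ix(k)-m|^p\ge\mathbb P\{s(0)=i\}\,P_{ii}^{k-1}m^p\lambda^{pk}. \tag{8}$$

So $\|x(k)-x\|_{L^p}\to\infty$ whenever $P_{ii}\lambda^p>1$, which holds for large $p$. ∎

### D. Relations to the State of the Art

That a relaxed projection either fixes a vector or shortens it is the classical paracontraction property. Its use for products in arbitrary order goes back to Amemiya and Ando [8] and to Elsner, Koltracht and Neumann [9], and it also underlies [5]. Decrease of an expectation over several steps is the finite-step Lyapunov principle studied by Qin, Cao and Anderson [10]. The existence of a bound $\theta<1$ independent of the length of the product is known, even in Hilbert space under a regularity condition; see [11] and [12, Corollary 3.6], where it is proved by induction. Comparison with a slowly moving equilibrium is a standard device in adaptive estimation. Our contribution is the short route from these ideas to the results of [1].

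The closest arguments for Theorem 1 are those of [1, Lemma 3(b)] and [6]. Applied to (2), they require a walk through all the pages, a lower bound on its probability, and strict contraction of the matrix product along it. We let the favorable event depend on the error, so a path to one page is enough. On a large star with $\omega=0$, no $N$ consecutive steps visit every page, and every product in the definition of $g_j$ has norm one, yet $\gamma<1$. As in [1], the rate is not explicit.

For unknown size, [1] treats $\alpha(k)-1/N$ as a vanishing input and relies on boundedness of the sums $\sum_{j<k}\|T(k-1)\cdots T(j)\|$. These sums are almost surely unbounded, because the surfer makes arbitrarily long stays at one page, and a product of steps at one page has norm one. The moving target avoids these sums and needs no rate in the law of large numbers.

## IV. Temporal Networks with Time-Varying Links

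Let $\mathcal G(k)$ be a deterministic sequence of graphs on $\mathcal V$, each as in Section II, with associated matrices $H(k)$ and $P(k)$. The surfer moves from $s(k)$ according to $P(k)$. For a forgetting factor $\varrho\in(0,1]$, define as in [1]

$$\bar H(k)=\frac1{\sigma_k}\sum_{t=1}^k\varrho^{k-t}H(t),\qquad\sigma_k=1+\varrho+\dots+\varrho^k .$$

**Assumption 2** (Persistence and Joint Strong Connectivity [1]). The limit $\bar H=\lim_k\bar H(k)$ exists. If $\omega=0$, there is an integer $Q$ such that the union of any $Q$ consecutive graphs is strongly connected.

For $k\ge1$, we have $\bar H(k)=c\,(I-(1-m)W')$ for some $c\in[1/2,1]$ and some column stochastic $W'$. So (1) holds for $\bar H(k)$ and $\bar H$ with $m/2$ in place of $m$. Their inverses are therefore uniformly bounded, and (4) applies to their rows. The persistent PageRank, denoted $\bar x^{ls}$ in [1], is $\bar x=\frac mN\bar H^{-1}\mathbf 1$. Consider

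$$x(k+1)=x(k)+a(k)h(k)^T\big(m\,b_{s(k)}(k)-h(k)x(k)\big),\qquad h(k):=\bar H_{s(k)}(k). \tag{9}$$

The statement of [1, Theorem 3] refers to the stepsize $1/N$, while its proof uses $\alpha(k)$. We cover both readings.

**Theorem 3** (Convergence for Temporal Networks). *Under Assumption 2, consider (9) in either of the following cases:*

- *(i) $a(k)\equiv1/N$ and $b(k)\equiv\mathbf 1/N$;*
- *(ii) $a(k)\equiv\alpha(k)$, either $b(k)\equiv\mathbf 1/N$ or $b(k)\equiv f(k)$, and every $P(k)$ is doubly stochastic.*

*(a) $x(k)\to\bar x$ almost surely.*

*(b) If $a(k)\|h(k)\|^2\le2$ for all $k$ on every path, which is automatic in case (i), then $\|x(k)-\bar x\|_{L^p}\to0$ for all $p\in(0,\infty)$.*

We need three routine estimates, which are proved in the Appendix.

**Lemma 2** (Slow Variation and Regular Visits). *Under Assumption 2:*

*(a) $\|\bar H(k+1)-\bar H(k)\|=O(1/k)$, and the same holds for the inverses.*

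*(b) $\mathbb P\{\ell(t)>u\}$ decays exponentially in $u$, uniformly in $t$.*

*(c) If every $P(k)$ is doubly stochastic, then $\mathbb P\{\sup_{t\ge k}\|f(t)-\mathbf 1/N\|>\delta\}=O(k^{-1/2})$ for each $\delta>0$.*

The argument of Lemma 1 carries over to the matrices $T(k)=I-a(k)h(k)^Th(k)$.

**Lemma 3** (Short Rounds Contract). *Under Assumption 2, there is a constant $\epsilon\in(0,1)$ with the following property. If a round starts at $t\ge1/\epsilon$, has length at most $\epsilon t$, and has admissible stepsizes, then the product of its matrices $T(k)$ has norm at most $1-\epsilon$.*

*Proof:* Otherwise, for each $n\ge2$ there is a round, on some path, that violates the claim for $\epsilon=1/n$. Let $\Phi_n$ be its product. Along a subsequence, $\Phi_n$ converges to a matrix of norm one, so $\|\Phi_nv\|\to1$ for some unit vector $v$.

Put $v(k)=\bar H(k)^{-1}\bar Hv$, so that $v(k)\to v$ and $h(k)v(k)=\bar H_{s(k)}v$. By Lemma 2(a), the total variation of $v(k)$ over the $n$-th round is $O(1/n)$. Let $J=\{j:\bar H_jv\ne0\}$, and let $\tau$ be the first time in that round with $s(\tau)\in J$. Each earlier factor $T(k)$ fixes $v(k)$ and is nonexpansive. Together, these factors therefore send $v$ to $v(\tau)+o(1)$. Applying (4) to $T(\tau)v(\tau)$ yields

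$$\|\Phi_nv\|^2\le1-\min_{j\in J}(\bar H_jv)^2/(2N)+o(1),$$

which is a contradiction. ∎

*Proof of Theorem 3:* For $k\ge1$, put $z(k)=m\bar H(k)^{-1}b(k)$ and $d(k)=x(k)-z(k)$. Then (5) holds. By Lemma 2 and the bound on the increments of $f$ in (6), $z(k)\to\bar x$ almost surely, and $\|z(k+1)-z(k)\|\le C/k$ for a deterministic constant $C$.

Let $K$ be the least integer $\ge1/\epsilon$ such that $a(t)$ is admissible and $\ell(t)\le\epsilon t$ for all $t\ge K$. Parts (b) and (c) of Lemma 2 give $\mathbb P\{K>k\}=O(k^{-1/2})$. Start the rounds at $t_0=K$. By Lemma 3, (7) holds with

$$\theta=1-\epsilon,\qquad \delta_n=C\ell(t_n)/t_n\le C\epsilon.$$

(a) Lemma 2(b) and the Borel–Cantelli lemma give $\ell(t)=o(t)$ almost surely. Hence $\delta_n\to0$ and $d(k)\to0$.

(b) From (7) we get $\sup_{k\ge K}\|d(k)\|\le\|d(K)\|+2C$. By the hypothesis and the identity in (4), the matrices $T(k)$ are nonexpansive before time $K$ as well. Summing (5) over that period gives

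$$\sup_{k\ge1}\|d(k)\|\le\|d(1)\|+C(3+\log K).$$

The right side has moments of all orders, since $d(1)$ takes finitely many values and $\log K$ has an exponential tail. As $z(k)$ is uniformly bounded, dominated convergence proves (b). ∎

The same proof applies when $\bar H(k)$ is replaced by the constant matrix $H$ and $P(k)=P$. Since $\alpha(k)\le1$, it establishes the sufficiency in Theorem 2(b).

## V. Counterexamples

**Example 1** (Divergence of Moments). Let $m=0.15$, and link page $1$ in both directions to three other pages, with no further links. For every $\omega$, the matrix $P$ is symmetric and irreducible, with $P_{11}=1/4$. Moreover, $\lambda=3(0.85)^2$, so $P_{11}\lambda^2>1.17$. By (8), the mean square error of (3) grows exponentially from the uniform initial distribution, although $x(k)\to x$ almost surely. This disproves [1, Theorem 2(b)]. The proof there applies dominated convergence with a bound that is almost surely finite but need not be integrable.

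**Example 2** (Necessity of Double Stochasticity). Suppose that (3) converges to $x$ on a path along which $f(k)\to\pi$. Taking limits along the visits to page $i$ gives $\pi_iH_i^T(m\pi_i-m/N)=0$, so $\pi_i=1/N$. Thus, under Assumption 1, convergence to $x$ has probability zero unless $P$ is doubly stochastic. For the strongly connected graph with edges $(1,2),(2,3),(3,1),(1,3)$, the first column of $P^W$ sums to $2/3$. Algorithm (3) therefore fails on this graph for every $\omega<1$. Theorem 1 still applies to it.

## VI. Conclusion

With known network size, exponential convergence of the Markovian Kaczmarz algorithm for PageRank follows from the invertibility of $H$, the irreducibility of $P$, inequality (4), and compactness of the unit sphere. With unknown size and a doubly stochastic chain, a moving target reduces almost sure convergence to the law of large numbers. Convergence of all moments requires in addition that the large early stepsizes do not amplify the error.

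## Appendix

### Proof of Lemma 2

(a) The definition of $\bar H(k)$ gives

$$\bar H(k)-\bar H(k-1)=\big(H(k)-\bar H(k-1)\big)/\sigma_k.$$

If $\varrho=1$, this is $O(1/k)$. If $\varrho<1$, then $\sigma_k$ is bounded, so the convergence of $\bar H(k)$ forces $H(k)\to\bar H$. There are finitely many graphs on $\mathcal V$, so $H(k)=\bar H$ eventually. From then on, $\sigma_k(\bar H(k)-\bar H)$ is multiplied by $\varrho$ at each step, and the increments decay geometrically. For the inverses, use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.

(b) We claim that there are $L$ and $q>0$ such that every product of $L$ consecutive matrices $P(k)$ has all entries at least $q$. If $\omega>0$, take $L=1$ and $q=\omega/N$.

If $\omega=0$, the set of pages reachable from a given page never shrinks with time, because the diagonals are positive. Until it equals $\mathcal V$, it grows within every $Q$ steps, because some edge leaves it during that period. Every possible transition has probability at least $1/N$, so we may take $L=(N-1)Q$ and $q=N^{-L}$.

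Inspecting the chain every $L$ steps now gives $\mathbb P\{\ell(t)>u\}\le N(1-q)^{\lfloor(u-1)/L\rfloor}$ for $u\ge1$.

(c) Each product in (b) equals $q\mathbf 1\mathbf 1^T$ plus a nonnegative matrix with row sums $1-Nq$. It therefore multiplies the $\ell^1$ norm of a row vector with zero sum by at most $1-q$. Since every $P(k)$ preserves the uniform distribution,

$$\big|\mathbb P\{s(t+u)=i\mid s(t)\}-1/N\big|\le2(1-q)^{\lfloor u/L\rfloor}.$$

Let $\xi_t$ be the indicator of $\{s(t)=i\}$ minus $1/N$. Then $|\mathbb E\,\xi_t\xi_{t+u}|$ obeys the same bound, and expanding the square gives $\mathbb E\|f(k)-\mathbf 1/N\|^2=O(1/k)$.

By Chebyshev's inequality, $\mathbb P\{\|f(n^2)-\mathbf 1/N\|>\delta/2\}=O(n^{-2})$. Between times $n^2$ and $(n+1)^2$, the vector $f$ moves by $O(1/n)$. Summing over $n\ge\lfloor\sqrt k\rfloor$ completes the proof. ∎
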